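# Kernel-Free Step-Sizes for Proximal-Gradient Stochastic Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal-gradient stochastic variational inference (PG-SVI) is run on Gaussian process models with very large prior variances, yet its guaranteed step-size shrinks as the prior variance grows. We ask which step-sizes are safe for every kernel. The question has two versions, because the published updates replace one matrix of the exact proximal step by a seemingly close one. Suppose that each iteration uses $M$ of $N$ examples. For Gaussian likelihoods and independent sampling, we show that the exact step is stable for all kernels up to a step-size of order $M/N$, and no further. There is no logarithmic loss, although the preconditioner need not approximate the Hessian, and the error bound contains no condition number. The modified step is stable at every step-size for Gaussian likelihoods, but arbitrarily slight non-conjugacy restores the limit $M/N$. For likelihoods with bounded curvature, we show that this limit is tight for both steps up to a factor $\log N$.

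## 1 INTRODUCTION

Stochastic variational inference fits an approximate posterior from a few examples at a time (Hoffman et al., 2013). The PG-SVI method of Khan et al. (2016) extends this approach to non-conjugate models by linearizing the expected log-likelihood and penalizing the Kullback-Leibler (KL) divergence from the current approximation. For a Gaussian process (GP), the method stores one precision per example. A stored precision grows when its example is sampled and decays otherwise.

The stored precisions also precondition the update of the mean. In the exact proximal step, the preconditioner omits the current mini-batch. At the end of their derivation, Khan et al. (2016, Appendix D.3) add the current mini-batch to it, on the grounds that the change is small. Their theory concerns the first iteration, while their final formulas describe the second. The change can in fact be arbitrarily large: after an example has been missed for a long time, little more than the prior restrains the exact step when that example returns.

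This raises the question of *whether one step-size can be safe for every kernel, and how the answer depends on the replacement*. A natural approach is to take steps so small that all $N$ stored precisions stay near their means. This costs a factor logarithmic in $N$, and it does not control the rare episodes in which they stray.

Our main result is that, for Gaussian likelihoods and independent sampling, a constant multiple of the sampling fraction $M/N$ is safe for the exact step, and that this order is optimal. The initial error is then halved in a constant number of passes, whatever the kernel and the size of the dataset. Our second contribution concerns non-conjugate models. We show that the replacement removes the step-size limit under exact conjugacy, that the limit returns for likelihoods arbitrarily close to Gaussian, and that it is then sharp up to a logarithm.

## 2 VARIATIONAL INFERENCE FOR GP MODELS

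Factor the kernel matrix as $K=XX^T$, where $X\in\mathbb R^{N\times d}$ has rows $x_n^T$. The latent values are $x_n^Tw$ with $w\sim\mathcal N(0,I)$. We allow singular $K$, so generalized linear models are included. If $\ell_n$ is the negative log-likelihood of example $n$, the negative lower bound at $q=\mathcal N(m,V)$ is

$$-\underline{\mathcal L}(q)=\sum_{n=1}^N\mathbb E_q[\ell_n(x_n^Tw)]+\mathbb D_{KL}[q\,\|\,\mathcal N(0,I)].\tag{1}$$

**Proximal-Gradient Methods:** Khan et al. (2016) analyze step-sizes of order $\alpha/L$, where $L$ is a Lipschitz constant and $\alpha$ compares the divergence with a squared Euclidean distance. For the KL divergence, this comparison deteriorates as the covariance of the latent values grows. Lai and Chen (2026) obtain affine-invariant rates for a related step that also uses the old covariance. Their stochastic updates sample Hessians of the whole potential, each of which obeys a global curvature lower bound. A mini-batch Hessian does not.

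**Natural-Gradient Methods:** Wu and Gardner (2024) prove an $O(1/t)$ rate for conjugate models, and Guilmeau et al. (2026) prove geometric convergence to a neighbourhood under a fixed step-size. Under subsampling, both bounds involve a variance constant that depends on the prior and the data. Sun et al. (2025) treat non-conjugate models with a mean-field approximation and a projection onto a bounded set. These analyses use mirror descent in the expectation parameters, so they do not cover the exact proximal step in $(m,V)$.

**Random-Matrix Methods:** Matrix concentration is a standard tool for averaged Hessians (Na et al., 2022) and for products of random matrices (Huang et al., 2020). In our regime the averaged Hessian need not concentrate, and consecutive factors of the product are strongly dependent.

## 3 TWO VERSIONS OF PG-SVI

### 3.1 EXACT AND MODIFIED UPDATES

Let $1\le M<N$, fix a step-size $\beta>0$, and put

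$$p=\frac MN,\qquad r=\frac1{1+\beta},\qquad \rho=1-r,\qquad c=\frac\rho p .$$

Write $q_k=\mathcal N(m_k,P_k^{-1})$. Let $\xi_{n,k}\in\{0,1\}$ indicate whether example $n$ is in mini-batch $k$. Let $g_{n,k}$ and $h_{n,k}$ be the expectations of $\ell_n'(x_n^Tw)$ and $\ell_n''(x_n^Tw)$ under $q_k$, which we take to be computed exactly. PG-SVI chooses $q_{k+1}$ to minimize

$$\frac1p\sum_n\xi_{n,k}\Big(g_{n,k}\,x_n^Tm+\tfrac12h_{n,k}\,x_n^TVx_n\Big)+\mathbb D_{KL}[q\,\|\,\mathcal N(0,I)]+\frac1\beta\mathbb D_{KL}[q\,\|\,q_k].$$

With $\Xi_k=\operatorname{diag}(\xi_{n,k})$ and $H_k=\operatorname{diag}(h_{n,k})$, define

$$Q_k=rP_k+\rho I,\qquad R_k=\rho m_k+cX^T\Xi_kg_k .$$

Setting the derivatives to zero gives $P_{k+1}=Q_k+cX^T\Xi_kH_kX$ and the first of the following updates:

$$\textit{exact:}\ \ m_{k+1}=m_k-Q_k^{-1}R_k,\qquad\quad \textit{modified:}\ \ m_{k+1}=m_k-P_{k+1}^{-1}R_k .\tag{2}$$

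These correspond to the matrices $\mathbf B_k$ and $\mathbf A_k$ of Khan et al. (2016). The modified update is the natural-gradient step of Khan and Lin (2017). Writing $\delta_k=-Q_k^{-1}R_k$ for the exact step, both updates satisfy

$$P_{k+1}m_{k+1}=rP_km_k+cX^T\Xi_k\big(H_kXm_k-g_k+\iota H_kX\delta_k\big),\tag{3}$$

where $\iota=1$ for the exact update and $\iota=0$ for the modified one. The exact update thus feeds its own steps back as observations.

We start from unit stored precisions, so that $P_0=P_*:=I+X^TX$. We call an update **stable** on a model if $\sup_k\mathbb E|m_k|^2<\infty$ for every $m_0$.

### 3.2 LIKELIHOODS AND SAMPLING

We consider two classes of likelihoods:

**(A1)** Each $\ell_n$ is $C^2$ and $\kappa^{-1}\le\ell_n''\le\kappa$.

**(A2)** Each likelihood is Gaussian: $\ell_n(z)=(z-y_n)^2/2$.

Other noise variances reduce to A2 by rescaling. Under A1, the $P_k$ stay in a compact set of positive-definite matrices, so stability is equivalent to boundedness of the expected objective (1).

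Mini-batches are independent across iterations and are drawn in one of two ways:

**(A3)** Each example is included independently with probability $p$.

**(A4)** The mini-batch is a uniformly random subset of size $M$.

## 4 STABILITY OF PG-SVI

We begin with Gaussian likelihoods and then turn to non-conjugate models. All proofs are in the appendix.

### 4.1 CONJUGATE MODELS

Under A2 the posterior is $q_*=\mathcal N(m_*,P_*^{-1})$. Define the residuals $\varepsilon_n=y_n-x_n^Tm_*$ and the leverages $\tau_n=x_n^TP_*^{-1}x_n$. Each $\tau_n$ lies in $[0,1)$, and $\sum_n\tau_n=\operatorname{Tr}[K(K+I)^{-1}]$ is the effective dimension.

**Proposition 1.** *There are absolute constants $c_0,C>0$ with the following property. Let A2 and A3 hold and let $\beta\le c_0M/N$. Then, for every kernel, every $y$ and either update,*

$$\mathbb E\,\mathbb D_{KL}[q_k\|q_*]\le C\Big(1-\frac\rho2\Big)^k\mathbb D_{KL}[q_0\|q_*]+C\,\frac{\beta N}{M}\sum_{n=1}^N\tau_n(1+\varepsilon_n^2).$$

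The bound concerns the last iterate and needs no projection. One pass is $N/M$ iterations. With $\beta=bM/N$, the first term therefore halves every $O(1/b)$ passes, and the second is $O(b)$ times a residual-weighted effective dimension. To our knowledge, this is the first kernel-free guarantee for the exact update under subsampling.

Stability also follows for small initial precisions, as used by Khan et al. (2016). With positive probability the first $T$ mini-batches are empty. Then $P_T=I+r^TX^TX$ and $m_T$ is an invertible linear function of $m_0$, so the method is stable from this precision too.

The difficulty in the proof is that, for large $N$, some stored precisions are tiny at a typical iteration. Sampling one of these examples greatly amplifies the error located there, and we must rule out that the kernel steers the error toward them. We do so with a norm that penalizes a random vector for *depending* on an unlucky sampling history. It charges nothing for the mere existence of such a history, which avoids a union bound. The use of a tensor product of modified inner products is inspired by the multiplicative adversary method in quantum query complexity (Špalek, 2008).

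The next result shows that the order $M/N$ is optimal.

**Proposition 2.** *Let A2 hold, with A3 or A4. If $(1+\beta)^2(1-p)>1$, the exact update is unstable for $y=0$ and $K=\sigma^2I$ with $\sigma$ sufficiently large. The modified update is stable for every $\beta$, $y$ and $K$.*

For small $p$, the condition reads $\beta>(1+o(1))M/(2N)$.

### 4.2 NON-CONJUGATE MODELS

Proposition 2 might suggest that the modification solves the problem. However, its unconditional stability requires exact conjugacy.

**Proposition 3.** *Let A3 or A4 hold with $p\le1/12$, and let $(1+\beta)(1-6p)>1$. For every $\kappa>1$, there is a model satisfying A1, with $d=2$, on which the modified update is unstable.*

This limit does not improve as $\kappa\downarrow1$. Our last result matches it up to a logarithm, under both sampling schemes.

**Proposition 4.** *Let A1 hold, with A3 or A4. There is $c_\kappa>0$, depending only on $\kappa$, such that both updates are stable for every kernel whenever $\beta\le c_\kappa M/(N\log 2N)$.*

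To summarize, let $\beta^*$ be the supremum of all $b$ such that every $\beta\le b$ is stable on every model of a class. Under A3 with $p\le1/12$, we obtain:

| Update | Gaussian (A2) | Bounded curvature (A1), $\kappa>1$ |
|---|---|---|
| Exact | $c_0p\le\beta^*\le p$ | $c_\kappa p/\log2N\le\beta^*\le p$ |
| Modified | $\beta^*=\infty$ | $c_\kappa p/\log 2N\le\beta^*\le12p$ |

## 5 DISCUSSION

We have shown that the sampling fraction sets the kernel-free step-size of PG-SVI, and that the two versions of the method can behave very differently. This scale agrees with the classification experiments of Khan et al. (2016), where the chosen values of $\beta N/M$ are $0.04$, $0.4$ and $0.125$ for prior variances between $e^5$ and $e^{12}$. Their logistic likelihood has no curvature lower bound, however, so our results do not cover it.

Several issues remain open. Our constant $c_0$ is very small and is not a practical recommendation. We removed the logarithm only under A2 and A3, and do not know whether it is needed for fixed-size mini-batches or non-conjugate likelihoods. Our instability results concern expectations, and almost-sure thresholds may be larger. Finally, we have not treated Monte Carlo error in $g_k$ and $h_k$.

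## A Weights for a Single Example

We first consider one example and drop its index. Its indicators $\xi_k$ are independent Bernoulli($p$) variables, and $\mathbb E_s$ conditions on those before time $s$. The letter $C$ denotes absolute constants. Define

$$\gamma_0=1,\qquad\gamma_{k+1}=r\gamma_k+c\xi_k,\qquad\vartheta_k=\min(\gamma_k,1/2).$$

Then $\mathbb E\gamma_k=1$ and $0<\gamma_k\le1/p$. We have $P_k=I+X^T\Gamma_kX$ with $\Gamma_k$ diagonal. Its entries, the stored precisions, equal $\gamma_{n,k}$ under A2 and lie within a factor $\kappa$ of $\gamma_{n,k}$ under A1.

Put $a=10^{-3}$. In this section we assume that $\beta$ and a parameter $\eta$ satisfy

$$\beta\le p/64,\qquad e^{-a/c}\le\eta\le1/12.\tag{4}$$

We use half-integer times because the exact step will have to be paid for in two stages. For integers $0\le s\le k$, define

$$\psi_{s,s}=\eta p\,\mathbf 1\{\gamma_s\ge a\},\qquad\psi_{s,k+1/2}=e^{p/4}\vartheta_k^{2\xi_k}\psi_{s,k},\qquad\psi_{s,k+1}=\vartheta_k^{\xi_k}\psi_{s,k+1/2}.$$

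For $t\in\{0,\frac12,1,\dots\}$, let $\Psi_t=1+\sum_{s<t}\psi_{s,t}$ and $\gamma_t=\gamma_{\lfloor t\rfloor}$. Directly from the definitions,

$$\mathbb E_k\big(e^{p/4}\vartheta_k^{2\xi_k}\big)^2\le e^{p/2}\big(1-\tfrac{15}{16}p\big)\le e^{-2p/5},\qquad\Psi_{k+1}\le\Psi_{k+1/2}\le e^{p/3}\Psi_k.\tag{5}$$

**Lemma 1.** *We have $\vartheta_k^3\Psi_k\ge(a/2)^3$. Moreover, when $\xi_k=1$,*

$$\Psi_{k+1/2}\le C\vartheta_k^2\Psi_k,\qquad\Psi_{k+1}\le C\vartheta_k\Psi_{k+1/2}.$$

*Proof.* Let $\Omega(x)=x^{-3}\exp\big(\frac3c\int_0^x\log v\,dv\big)$. Bounding the integrand on $[x,x+c]$ by $\log(x+c)$ gives $\Omega(x+c)\le x^3\Omega(x)$. For $x\le2a$, since $\beta/c\le2p$,

$$\log\frac{\Omega(rx)}{\Omega(x)}=\int_{rx}^x\Big(3+\frac3c\,v\log\frac1v\Big)\frac{dv}v\le\beta\Big(3+\frac{0.04}c\Big)\le\frac p4 .$$

Hence $\Omega(\gamma_{j+1})\le e^{p/4}\vartheta_j^{3\xi_j}\Omega(\gamma_j)$ whenever $\gamma_j\le2a$.

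The first claim is trivial if $\gamma_k\ge a/2$. Otherwise, let $k_0<k$ be the last time at which $\gamma_{k_0}>2a$. Since $r^{\lceil1/p\rceil}\ge1/2$, each of the next $\lceil1/p\rceil$ times $s$ has $\gamma_s\ge a$. These times therefore all precede $k$, and each satisfies

$$\psi_{s,k}\ge\eta p\,\frac{\Omega(\gamma_k)}{\Omega(\gamma_s)}\ge\eta p\Big(\frac a{\gamma_k}\Big)^3\exp\Big(\frac3c\int_{a/2}^a\log\frac1v\,dv\Big)\ge p\Big(\frac a{\gamma_k}\Big)^3,$$

by (4). Summing over them proves the first claim.

When $\xi_k=1$, we have $\vartheta_k^2\Psi_k\le\Psi_{k+1/2}\le1+2\vartheta_k^2\Psi_k$ and $\Psi_{k+1}\le1+2\vartheta_k^3\Psi_k$. The first claim absorbs the additive ones. ∎

**Lemma 2.** *We have $\mathbb E[\Psi_t(1+\gamma_t^{-1})]\le C$ and $\mathbb E[\Psi_k(1+\gamma_k^{-1})(\gamma_k-1)^2]\le Cc$.*

*Proof.* By (5), $(\mathbb E\psi_{s,k}^2)^{1/2}\le\eta pe^{-p(k-s)/5}$, so $\mathbb E\Psi_t^2\le C$.

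The variable $\gamma_k-1=c\sum_{s<k}r^{k-1-s}(\xi_s-p)$ has variance at most $c$ and independent summands bounded by $c$. Bernstein's inequality gives $\mathbb E(\gamma_k-1)^8\le Cc^4$.

For an integer $i\ge1$, put $j=i\lceil1/\rho\rceil$, so that $r^j\ge4^{-i}$. If $j\ge k$, then $\gamma_k\ge r^k\ge4^{-i}$. Otherwise, by the Chernoff bound, the last $j$ indicators sum to at least $jp/2$ except with probability $e^{-jp/8}\le e^{-8i}$. In that case $\gamma_k\ge cr^jjp/2\ge4^{-i}/2$. Since $4^4<e^8$, it follows that $\mathbb E\gamma_k^{-4}\le C$. Hölder's inequality now gives both claims. ∎

## B Proof of Proposition 1

Take $\eta=a/600$. Then (4) holds if $c_0$ is small enough.

### B.1 An inner product for one example

For functions of the indicators $(\xi_s)_{s<t}$ with values in a Hilbert space, define

$$G_t(f,f')=\mathbb E\langle f,f'\rangle+\sum_{s<t}\mathbb E\big[\psi_{s,t}\langle f-\mathbb E_sf,\,f'-\mathbb E_sf'\rangle\big].$$

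Clearly $G_t(f,f)\ge\mathbb E|f|^2$, and $G_t(1,f)=\mathbb Ef$ for scalar $f$.

If $f$ depends only on indicators before time $t$, then $G_{t'}(f,f)$ is non-increasing in $t'\ge t$. Indeed, from $k$ to $k+\frac12$ the new term $s=k$ vanishes, and the old weights decrease in conditional mean by (5). From $k+\frac12$ to $k+1$ the weights decrease pointwise.

**Lemma 3.** *For $\omega\in\{1,\gamma_t\}$,*

$$\big|G_t(f,f')-\mathbb E[\Psi_t\langle f,f'\rangle]\big|\le\tfrac12\,\mathbb E[\Psi_t\omega|f|^2]^{1/2}\,\mathbb E[\Psi_t\omega^{-1}|f'|^2]^{1/2}.$$

*Proof.* Let $k=\lfloor t\rfloor$ and $s<t$. The weight $\psi_{s,t}$ vanishes unless $\gamma_s\ge a$. On that event,

$$(\mathbb E_s\psi_{s,t}^2)^{1/2}\le\eta pe^{-p(k-s)/5},\qquad\gamma_k^{-1}\le\frac{e^{\beta(k-s)}}{\gamma_s},\qquad(\mathbb E_s\gamma_k^2)^{1/2}\le\gamma_s+2\le\frac{3\gamma_s}a.$$

The last bound holds because $\gamma_k-r^{k-s}\gamma_s$ has conditional mean and variance at most one. For each $\omega\in\{1,\gamma_k,\gamma_k^{-1}\}$, we deduce that

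$$\mathbb E_s[\psi_{s,t}\omega]\;\mathbb E_s[\omega^{-1}]\le\frac{3\eta p}a\,e^{-p(k-s)/7}.$$

The right-hand sides sum over $s$ to at most $24\eta/a=1/25$. Since $|\mathbb E_sf|^2\le\mathbb E_s[\omega^{-1}]\,\mathbb E_s[\omega|f|^2]$, we obtain

$$\sum_{s<t}\mathbb E\big[\psi_{s,t}\,\omega\,|\mathbb E_sf|^2\big]\le\tfrac1{25}\mathbb E[\omega|f|^2].$$

The difference in the lemma equals

$$\sum_{s<t}\mathbb E\big[\psi_{s,t}\big(\langle\mathbb E_sf,\mathbb E_sf'\rangle-\langle f,\mathbb E_sf'\rangle-\langle\mathbb E_sf,f'\rangle\big)\big].$$

Cauchy-Schwarz with weights $\omega$ and $\omega^{-1}$ gives the claim with constant $\frac1{25}+\frac15+\frac15<\frac12$. ∎

### B.2 Tensor products

Functions of all $N$ histories form the tensor product of the $N$ single-example spaces. Equip it with the inner product $\langle\cdot,\cdot\rangle_t=G_t^{\otimes N}$ and norm $\|\cdot\|_t$. For random vectors we sum over coordinates. Let $\|\cdot\|_{t,-n}$ be the corresponding norm for the examples other than $n$.

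Tensor products preserve the order of positive semi-definite forms. Thus both norms are non-increasing in $t$ in the sense above, and by A3 they dominate the corresponding $L^2$ norms. The constant $1$ has norm one. Mean-zero functions of different examples are orthogonal to each other and to $1$.

Define

$$[f]_{n,t}^2=\mathbb E^{(n)}\big[\Psi_{n,t}\|f\|_{t,-n}^2\big],$$

where $\mathbb E^{(n)}$ averages over the history of example $n$. We may view $f$ as a Hilbert-valued function of that history. Writing $\gamma_n=\gamma_{n,t}$, Lemma 3 then gives

$$\tfrac12[f]_{n,t}^2\le\|f\|_t^2\le\tfrac32[f]_{n,t}^2,\tag{6}$$

$$\langle f,\gamma_nf\rangle_t\ge\tfrac12[\gamma_n^{1/2}f]_{n,t}^2,\qquad|\langle f,f'\rangle_t|\le\tfrac32[\gamma_n^{1/2}f]_{n,t}\,[\gamma_n^{-1/2}f']_{n,t}.\tag{7}$$

For random vectors in $\mathbb R^d$, define the squared seminorms

$$\mathcal E_t(u)=\|u\|_t^2+\sum_n[\gamma_n^{1/2}x_n^Tu]_{n,t}^2,\qquad\mathcal S_t(F)=\inf_{F=v+X^Tb}\Big\{\|v\|_t^2+\sum_n[\gamma_n^{-1/2}b_n]_{n,t}^2\Big\}.$$

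All vectors here are functions of the indicators before time $t$. Put $D=\sum_n\tau_n\varepsilon_n^2$.

**Lemma 4.**

*(i) If $P_{\lfloor t\rfloor}u=F$ or $Q_{\lfloor t\rfloor}u=F$, then $\mathcal E_t(u)\le36\,\mathcal S_t(F)$.*

*(ii) If $v$ is deterministic, then $\mathcal S_t(P_*v)\le Cv^TP_*v$.*

*(iii) If each $\chi_j$ is a mean-zero function of the history of example $j$ with $\mathbb E[\Psi_{j,t}(1+\gamma_j^{-1})\chi_j^2]\le\nu$, then $\mathcal S_t(\sum_jx_j\varepsilon_j\chi_j)\le C\nu D$.*

*Proof.* (i) The matrix is $I+\theta\sum_n\gamma_nx_nx_n^T$ with $\theta\in\{1,r\}$. Write $F=v+X^Tb$ and $z_n=x_n^Tu$. Pairing the equation with $u$ gives

$$\|u\|_t^2+\theta\sum_n\langle z_n,\gamma_nz_n\rangle_t=\langle u,v\rangle_t+\sum_n\langle z_n,b_n\rangle_t .$$

By (7) and Cauchy-Schwarz, $\frac14\mathcal E_t(u)\le\frac32\sqrt{\mathcal E_t(u)\mathcal S_t(F)}$.

(ii) Take $b=Xv$ and use Lemma 2.

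(iii) Let $v_j=\varepsilon_jP_*^{-1}x_j$, and take $v=\sum_jv_j\chi_j$ and $b=Xv$. By (6), $\|\chi_j\|_t^2\le\frac32\nu$. Orthogonality gives $\|v\|_t^2\le\frac32\nu\sum_j|v_j|^2$ and

$$\|b_n\|_{t,-n}^2\le(x_n^Tv_n)^2\chi_n^2+\tfrac32\nu\sum_{j\ne n}(x_n^Tv_j)^2 .$$

Multiply by $\Psi_{n,t}/\gamma_n$, take expectations using Lemma 2, and sum over $n$. Together with $\|v\|_t^2$, the total is at most $C\nu\sum_jv_j^TP_*v_j=C\nu D$. ∎

### B.3 The mean

Let $u_k=m_k-m_*$ and $\zeta_{n,k}=x_n^T\delta_k$. Since $m_*=X^T\varepsilon$,

$$Q_k\delta_k=-R_k=-\rho u_k-cX^T\Xi_kXu_k+c\sum_nx_n\varepsilon_n(\xi_{n,k}-p).\tag{8}$$

By (2), it follows that $P_{k+1}u_{k+1}=rP_ku_k+cX^T[(\Xi_k-pI)\varepsilon+\iota\,\Xi_kX\delta_k]$. Iterating,

$$P_ku_k=r^kP_*u_0+\sum_nx_n\varepsilon_n(\gamma_{n,k}-1)+\iota X^Tb,\qquad b_n=c\sum_{s<k}r^{k-1-s}\xi_{n,s}\zeta_{n,s}.\tag{9}$$

Define

$$J_s=\sum_n[\xi_{n,s}\zeta_{n,s}]_{n,s+1}^2,\qquad Y_k=r^ku_0^TP_*u_0+c\sum_{s<k}r^{k-1-s}J_s .$$

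We first bound $u_k$ in terms of $Y_k$. Fix the history of example $n$. The weights $cr^{k-1-s}\xi_{n,s}$ sum to at most $\gamma_{n,k}$, so

$$\|b_n\|_{k,-n}^2\le\gamma_{n,k}\,c\sum_{s<k}r^{k-1-s}\xi_{n,s}\|\zeta_{n,s}\|_{k,-n}^2.$$

For $f=\xi_{n,s}\zeta_{n,s}$, monotonicity and (6) give $[f]_{n,k}^2\le2\|f\|_k^2\le2\|f\|_{s+1}^2\le3[f]_{n,s+1}^2$. Hence $\mathcal S_k(X^Tb)\le3Y_k$. Applying Lemma 4 to (9), with $\nu=Cc$ from Lemma 2, we get

$$\mathcal E_k(u_k)\le C(Y_k+cD).\tag{10}$$

We next bound $J_k$ in terms of $u_k$. The last inequality of Lemma 1 and monotonicity of $\|\cdot\|_{t,-n}$ give $J_k\le C\mathcal E_{k+1/2}(\delta_k)$. The bound $\Psi_{k+1/2}\le C\vartheta_k^2\Psi_k$, together with the independence of $\xi_{n,k}$ from the past, gives

$$[\xi_{n,k}\gamma_{n,k}^{-1/2}x_n^Tu_k]_{n,k+1/2}^2\le Cp\,[\gamma_{n,k}^{1/2}x_n^Tu_k]_{n,k}^2 .$$

For $\chi_n=\xi_{n,k}-p$ at time $k+\frac12$, we may take $\nu=Cp$ by (5) and Lemma 2. Applying Lemma 4 to (8), and using $\rho^2\le c^2p$, yields

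$$J_k\le Cc^2p\,\big(\mathcal E_k(u_k)+D\big).\tag{11}$$

Combining (10) and (11),

$$Y_{k+1}=rY_k+cJ_k\le(1-\rho+Cc^2\rho)Y_k+Cc^2\rho D .$$

Choose $c_0$ so that $Cc_0^2\le1/2$. Since $c\le c_0$, we obtain $Y_k\le(1-\rho/2)^kY_0+2Cc^2D$. Lemma 1 gives $\Psi_{n,k}\gamma_{n,k}\ge1/C$, and our norms dominate $L^2$. Therefore

$$\mathbb E[u_k^TP_*u_k]\le C\mathcal E_k(u_k)\le C(1-\rho/2)^ku_0^TP_*u_0+CcD.\tag{12}$$

### B.4 The covariance

We use the Gauss-Markov inequality $P_*P_k^{-1}P_*\preceq I+X^T\Gamma_k^{-1}X$. It follows by taking a Schur complement in

$$\begin{pmatrix}I+X^T\Gamma_kX&I+X^TX\\I+X^TX&I+X^T\Gamma_k^{-1}X\end{pmatrix}\succeq0 .$$

Thus $\operatorname{Tr}(P_*P_k^{-1})-d\le\sum_n\tau_n(\gamma_{n,k}^{-1}-1)$. By Lemma 2, $\mathbb E[\gamma_k^{-1}-1]=\mathbb E[(\gamma_k-1)^2/\gamma_k]\le Cc$. Also, $\mathbb EP_k=P_*$ implies $\mathbb E\log\det P_k\le\log\det P_*$. Substitute these bounds and (12) into

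$$2\,\mathbb D_{KL}[q_k\|q_*]=u_k^TP_*u_k+\operatorname{Tr}(P_*P_k^{-1})-d+\log\frac{\det P_k}{\det P_*}.$$

Since $c\le\beta/p$ and $u_0^TP_*u_0=2\,\mathbb D_{KL}[q_0\|q_*]$, Proposition 1 follows. ∎

## C Proof of Propositions 2 and 3

### C.1 Proposition 2

For the modified update, (3) becomes $P_{k+1}m_{k+1}=rP_km_k+cX^T\Xi_ky$. Thus $P_km_k$ is bounded, and so is $m_k$ because $P_k\succeq I$.

For the exact update, take $X=\sigma I$ and $y=0$. Each coordinate obeys

$$m_{k+1}=\Big(1-\frac{\rho+c\xi_k\sigma^2}{1+r\gamma_k\sigma^2}\Big)m_k .$$

Call a block of $T$ iterations successful if the example is missed $T-1$ times and then sampled. Initially, and after each successful block, $\min(1,c)\le\gamma\le1/p$.

Fix $T$ with $\rho r^{-T}>1$. As $\sigma\to\infty$, the multiplier of a successful block converges, uniformly in such $\gamma$, to $1-c/(r^T\gamma)$. This has modulus at least $\rho r^{-T}-1$. Since $1-p>r^2$, we can choose $T$ so that

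$$p(1-p)^{T-1}(\rho r^{-T}-1)^2>2 .$$

For large $\sigma$, restricting to $j$ consecutive successes gives $\mathbb Em_{jT}^2\ge2^jm_0^2$. ∎

### C.2 Proposition 3

**The model.** Let $\mu=\min(1/2,1-1/\kappa)$. Define two likelihoods by

$$\ell'(z)=z+\tfrac\mu2\,z\sin\varphi(z),\qquad\varphi(z)=\tfrac12\log(1+z^2)+\varphi_0,\qquad\varphi_0\in\{0,\pi/2\}.$$

Both satisfy $|\ell''-1|\le\mu$, and hence A1. Moreover,

$$z\ell''(z)-\ell'(z)=\frac\mu2\frac{z^3}{1+z^2}\cos\varphi(z),\qquad\ell'''(z)=O\Big(\frac1{1+|z|}\Big).$$

Let $g,h$ be the averages of $\ell',\ell''$ under $\mathcal N(z,v)$. Uniformly over bounded $v$, the difference $g-\ell'(z)$ is bounded and $h-\ell''(z)\to0$ as $|z|\to\infty$. Thus, for all large $|z|$, one of the two likelihoods has

$$|hz-g|\ge\mu|z|/4.\tag{13}$$

For a large integer $T$, put $\omega=\sqrt{Tr^T}$ and $\sigma=r^{-2T}$. Take

$$x_1=x_2=\sigma(1,0),\quad x_3=\sigma(1,\omega),\quad x_4=x_5=\sigma(0,1),\quad x_6=\sigma(\omega,1),$$

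and $x_n=0$ for $n>6$. Give each of the pairs $\{1,2\}$ and $\{4,5\}$ the two likelihoods above. All other examples have $\ell_n(z)=z^2/2$. Asymptotic notation below refers to $T\to\infty$ with $N,p,\beta,\mu$ fixed.

**One block.** Consider a state $(m,P)$ with $P=I+S$ and $c_1\sigma^2\omega^2I\preceq S\preceq C_1\sigma^2I$. These bounds hold, with constants independent of $T$, whenever example 3 and one of examples 1, 2 have stored precisions at least $\min(1,rc/2)$. The same is true for example 6 and one of examples 4, 5. In particular, they hold initially.

By symmetry, assume that the first coordinate of $m$ is the larger in modulus. Suppose that all six examples are missed for $T$ iterations. By (3), the mean becomes

$$m'=m-(1-r^T)(I+r^TS)^{-1}m=m+o(|m|).$$

Hence $z=x_1^Tm'$ has $|z|\ge\sigma|m|/2$, and the corresponding variance is at most $\sigma^2$. If $|m|$ exceeds a threshold depending on $T$, then (13) gives an example $i\in\{1,2\}$ for which $b=hz-g$ satisfies $|b|\ge\mu\sigma|m|/8$.

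Suppose that, among the six examples, the next mini-batch contains only $i$ and the following one contains only $3$. The resulting state satisfies

$$P^+=I+r^{T+2}S+c\,(rh\,x_1x_1^T+x_3x_3^T),\qquad P^+m^+=r^{T+2}Pm+rcb\,x_1 .$$

Let $\Delta=\operatorname{diag}(1,\omega)$. Multiplying the second equation by $\Delta^{-1}/(c\sigma^2)$ gives

$$\left[\begin{pmatrix}1+rh&1\\1&1\end{pmatrix}+O(1/T)\right]\Delta m^+=\frac{rb}\sigma\binom10+o(|m|).$$

Since $h\in[1/2,3/2]$, we get $\Delta m^+=\frac b{\sigma h}[(1,-1)^T+o(1)]$. For large $T$, therefore,

$$|m^+|\ge\frac{\mu}{13\,\omega}|m|\ge|m|.$$

The new state again satisfies the bounds on $S$, so the construction can be repeated.

**Growth.** Given its starting state, the block has probability at least $c_2(1-6p)^T$, where $c_2>0$ depends only on $N$ and $p$. Since $1-6p>r$, we can fix $T$ so that

$$\frac{c_2(1-6p)^T\mu^2}{169\,Tr^T}\ge2.$$

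For sufficiently large $|m_0|$, it follows that $\mathbb E|m_{j(T+2)}|^2\ge2^j|m_0|^2$. ∎

## D Proof of Proposition 4

Here $C$ may depend on $\kappa$. The constant $B$ may also depend on the model, $p$ and $\beta$, but not on $k$ or the current state. Now $\mathbb E_k$ conditions on all earlier mini-batches, and we omit the time index on $\xi_n$, $\gamma_n$ and $\vartheta_n$.

We use the weights of Appendix A with $\eta=c/(8N)$. Condition (4) holds when $c_\kappa$ is small. The plan is to control the iteration by a weighted energy when some precision is atypical, and by a descent argument otherwise.

### D.1 A weighted energy

For non-negative non-increasing functions $f_n$, we have

$$\mathbb E_k\prod_nf_n(\xi_n)\le\prod_n\mathbb E_kf_n(\xi_n).\tag{14}$$

This is an equality under A3. Under A4 it is the negative association of sampling without replacement (Joag-Dev and Proschan, 1983).

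Let $\Pi_t=\prod_n\Psi_{n,t}$ and $\lambda=e^{-p/5}$. By (5), $\mathbb E_k\Psi_{n,k+1/2}\le e^{\eta p}[1+\lambda(\Psi_{n,k}-1)]$. The product of these brackets is convex in $\lambda$, so (14) gives

$$\mathbb E_k\Pi_{k+1/2}\le e^{\rho/8}(1-\lambda+\lambda\Pi_k)\le e^{-p/7}\Pi_k+p.\tag{15}$$

Conditioning on $\xi_n=1$ preserves (14) and lowers the other inclusion probabilities by at most $1/N$. Each remaining factor then has mean at most $(e^{\eta p}+2/N)\Psi_{j,k}$. Hence

$$\mathbb E_k\Big[\xi_n\prod_{j\ne n}\Psi_{j,k+1/2}\Big]\le8p\prod_{j\ne n}\Psi_{j,k}.\tag{16}$$

Put $z=Xm_k$, $\zeta=X\delta_k$ and $Z_k=m_k^TP_km_k$. Then $Z_k$ is within a factor $\kappa$ of $|m_k|^2+\sum_n\gamma_nz_n^2$. Since $P_k\succeq I$,

$$|g_{n,k}-\ell_n'(z_n)+\ell_n'(0)|\le B,\qquad|g_{n,k}|\le\kappa|z_n|+B.\tag{17}$$

Pair (3) with $m_{k+1}$ and apply Cauchy-Schwarz, using $P_{k+1}\succeq rP_k+cX^T\Xi_kH_kX$. This gives

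$$Z_{k+1}\le Z_k+I_k,\qquad I_k:=Cc\sum_n\xi_n(z_n^2+\zeta_n^2)+B .$$

Pairing $Q_k\delta_k=-R_k$ with $\delta_k$ similarly gives

$$\frac1C\sum_n\gamma_n\zeta_n^2\le\delta_k^TQ_k\delta_k\le C\rho^2|m_k|^2+Cc^2\sum_n\frac{\xi_nz_n^2}{\gamma_n}+B.\tag{18}$$

Lemma 1 gives $\xi_n\Pi_{k+1}\le C\gamma_n\Pi_{k+1/2}$. Together with (16), it also gives $\mathbb E_k[\xi_n\Pi_{k+1/2}]\le Cp\vartheta_n^2\Pi_k$. Apply the first bound and (18) to the $\zeta$ terms of $I_k$, and then take expectations using the second bound and (15). We obtain

$$\mathbb E_k[\Pi_{k+1}I_k]\le\Pi_k(C\rho Z_k+B).\tag{19}$$

### D.2 Atypical precisions

Call time $k$ *typical* if every $\gamma_{n,k}$ lies in $[1/16,20]$. Define

$$\Theta_k=\sum_n\Big(e^{(1/16-\gamma_{n,k})/c}+e^{(\gamma_{n,k}-20)/c}\Big),\qquad\nu=c\rho,\qquad W_k=(\Theta_k+\nu)\Pi_k .$$

At atypical times, $W_k\ge\Pi_k\ge1$. Since $(\gamma_{n,k+1}-\gamma_n)/c=\xi_n-p\gamma_n\in[-1,1]$, we also have $\Theta_{k+1}\le e\Theta_k$.

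Consider the two summands of $\Theta_k\Pi_k$ that belong to example $n$, and bound $\Psi_{n,k+1}$ by $e^{p/3}\Psi_{n,k}$. By (14), the first grows in conditional mean by a factor of at most $e^{p(\gamma_n-0.29)}$. By (14) and (16), the second grows by at most $e^{p(14.5-\gamma_n)}$.

These factors are at most $e^{-p/7}$ when $\gamma_n\le1/8$ and $\gamma_n\ge15$, respectively. Otherwise, the conditional mean of the summand is at most $Ce^{-1/(16c)}\Pi_k$.

Since $p\ge1/N$, a small $c_\kappa$ ensures $CNe^{-1/(16c)}\le\nu p/72$. Using (15) and $e^{-p/7}\le1-p/8$, we get

$$\mathbb E_kW_{k+1}\le(1-p/9)W_k+\nu p .$$

In particular, $\mathbb EW_k$ is bounded. Combining this inequality with (19) gives, for small $c_\kappa$,

$$\mathbb E_k[W_{k+1}Z_{k+1}]\le(1-p/10)W_kZ_k+\nu pZ_k+BW_k.\tag{20}$$

### D.3 Typical precisions

Let

$$U(m)=\tfrac12|m|^2+\sum_n\big[\ell_n(x_n^Tm)-\ell_n(0)-\ell_n'(0)\,x_n^Tm\big],\qquad U_k=U(m_k).$$

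This function has minimum value zero at the origin, and its Hessian is within a factor $\kappa$ of $P_*$. At a typical time, $Q_k$ is within a factor $C$ of $P_*$. Hence $U_k$, $Z_k$ and $\nabla U^TQ_k^{-1}\nabla U$ are within factors $C$ of each other, where $\nabla U=\nabla U(m_k)$.

By (17) and (18),

$$|\mathbb E_k\delta_k+\rho Q_k^{-1}\nabla U|\le B,\qquad\mathbb E_k[\delta_k^TQ_k\delta_k]\le Cc\rho U_k+B .$$

The modified step $\hat\delta=-P_{k+1}^{-1}R_k$ satisfies $\hat\delta^TQ_k\hat\delta\le\delta_k^TQ_k\delta_k$ and $\hat\delta-\delta_k=-cQ_k^{-1}X^T\Xi_kH_kX\hat\delta$. Thus

$$\mathbb E_k|\nabla U^T(\hat\delta-\delta_k)|\le C\,\mathbb E_k\big[c^2|\Xi_kXQ_k^{-1}\nabla U|^2+\delta_k^TQ_k\delta_k\big]\le Cc\rho U_k+B .$$

A second-order Taylor bound now gives $\mathbb E_kU_{k+1}\le(1-\rho/C+Cc\rho)U_k+B\sqrt{U_k}+B$ for either update. For small $c_\kappa$, Young's inequality yields

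$$\mathbb E_kU_{k+1}\le(1-\rho/C)U_k+B\qquad\text{at typical times.}\tag{21}$$

### D.4 Combining the two cases

Let $\tilde U_k$ equal $U_k$ at typical times and zero otherwise, so that $\tilde U_k\le CZ_k$. At an atypical time, (19) gives

$$\mathbb E_k\tilde U_{k+1}\le C_2W_kZ_k+BW_k,$$

where $C_2$ depends only on $\kappa$. Define

$$\mathcal V_k=\tilde U_k+\frac{40C_2}p\,W_kZ_k .$$

At an atypical time, (20) and $\nu\le1/40$ give $\mathbb E_k\mathcal V_{k+1}\le(1-p/20)\mathcal V_k+BW_k$. At a typical time, the term $\nu pZ_k$ in (20) contributes $40C_2\nu Z_k\le Cc\rho U_k$, which (21) absorbs for small $c_\kappa$. In both cases,

$$\mathbb E_k\mathcal V_{k+1}\le(1-\rho/C)\mathcal V_k+B(1+W_k).$$

Since $\mathbb EW_k$ is bounded, so is $\mathbb E\mathcal V_k$. Finally, $|m_k|^2\le Z_k\le W_kZ_k/\nu$, which proves Proposition 4. ∎
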